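# MINIMAX VARIANCE ESTIMATORS FOR DEPENDENT, CONDITIONALLY SYMMETRIC CONTAMINATION

Claude

*Autonomous unpublished manuscript*

For independent, identically distributed errors, Huber's minimax variance for a location parameter is $1/I_0$, where $I_0\in(0,\infty)$ is the least Fisher information in a compact convex class of symmetric laws. We show that this value is still attained when each error is only symmetric given the past (spherically so in $m$ dimensions) and the average of the conditional laws lies in the class. Outliers may therefore come in bursts, with times and sizes chosen in response to earlier data. Our estimator uses the order of the observations, and in general this is unavoidable. For $\varepsilon$-contamination of a positive continuous density with finite information, a permutation invariant estimator can have minimax variance if and only if $m=1$ and the least informative density is strongly unimodal. Over all convex classes, the sharp bound on the factor lost by ignoring order is found explicitly; it is about $1.71$ for $m=1$. The i.i.d. minimax variance is also shown to persist under merely central symmetry, when every conditional law is an $\varepsilon$-contamination of a density with finite information.

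*AMS subject classifications.* Primary 62F35; secondary 62F12, 62C20.

*Key words and phrases.* Robust estimation, minimax variance, dependent outliers, strong unimodality, optimal stopping.

## 1. Introduction and summary.

Let $X_t=\theta+e_t$, $t=1,\dots,n$, where the errors are i.i.d. with an unknown law in a convex class $\mathcal F$ of symmetric distributions. Huber (1964) showed that the minimax asymptotic variance is $1/I_0$, where $I_0$ is the smallest Fisher information in $\mathcal F$. It is attained by the M-estimator whose score is $\psi_0=-f_0'/f_0$, with $f_0$ the least informative density. The main example is the class

$$\mathcal F_\varepsilon=\{(1-\varepsilon)H+\varepsilon G:\ G\text{ symmetric}\},\qquad 0<\varepsilon<1. \tag{1.1}$$

Huber found $f_0$ when $H$ has a strongly unimodal (log-concave) density. Collins and Wiens (1985) characterized it without that assumption, and also for spherically symmetric errors in $\mathbb R^m$.

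This theory lets the law of the outliers be any symmetric law, but it requires them to arrive independently and at a constant rate. In this paper we remove that requirement. We assume only that the conditional law $F_t$ of $e_t$ given the past is symmetric, and that

$$\bar F=n^{-1}(F_1+\dots+F_n)\in\mathcal F. \tag{1.2}$$

The results are as follows.

(i) The minimax variance is still $1/I_0$. One randomized estimator has the same normal limit, with this variance, under all such error processes (Theorem 1).

(ii) Call an estimator *order-free* if it is invariant under permutations of the data, as M-, L- and R-estimators are. In the model (1.1), with $H$ having a positive continuous density and finite information, an order-free estimator can attain $1/I_0$ if and only if $m=1$ and $f_0$ is strongly unimodal (Theorem 6). Thus Huber's univariate solution survives dependence. For the Cauchy density, and for the multivariate normal, every order-free estimator fails to be minimax.

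(iii) The best order-free estimator has maximum variance at most $C_m/I_0$, where $C_1\doteq1.71$ and $C_2=4/e$. No smaller constant is valid for all convex classes (Theorem 7).

The reason for (i) can be seen when $m=1$. Huber's saddlepoint comes from the inequality $\int(2\psi_0'-\psi_0^2)\,dF\ge I_0$ on $\mathcal F$. Under (1.2), the observable partial sums of $2\psi_0'-\psi_0^2$ must therefore come close to $nI_0$ by the end of the sample. We use these sums as a clock. Each observation receives a weight equal to the part of the normalization still to be supplied, divided by the time left on the clock. An algebraic identity then bounds the accumulated variance along every sample path.

If $\bar F$ has a nonrandom limit, the martingale central limit theorem gives the usual variance formula for M-estimators. The difficulty arises when $\bar F$ stays random and depends on the sum of the scores. Portnoy (1977) studied approximately minimax M-estimators under weak serial correlation; that is a different kind of dependence, which our model does not cover. For testing, Brandão, Harrow, Lee and Peres (2020) showed that choosing laws adaptively from convex classes does not change the optimal error exponents. Theorem 1 is a counterpart for estimation. Running a clock on observed information is an idea of sequential analysis; see Lai and Siegmund (1983). Predictable weights were used to restore asymptotic normality in adaptive experiments by Deshpande, Mackey, Syrgkanis and Taddy (2018) and by Hadad, Hirshberg, Zhan, Wager and Athey (2021). What is new in (i) is that, with the clock above, such weights cost nothing relative to the i.i.d. minimax bound.

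Section 2 proves (i), Section 3 proves (ii) and (iii), and Section 4 gives examples. Section 5 replaces spherical by central symmetry.

## 2. The general theory.

Least informative distributions can be substochastic, so we work with laws on the compact space $\bar{\mathbb R}^m=\mathbb R^m\cup\{\infty\}$. We put $\theta+\infty=\infty$, and all scores and their derivatives are zero at $\infty$. Until Section 5, *symmetric* means invariant under orthogonal maps.

Let $\Psi$ be the set of smooth, compactly supported $\psi:\mathbb R^m\to\mathbb R^m$ which commute with orthogonal maps. Given $\psi$, write

$$a=m^{-1}\operatorname{div}\psi,\qquad b=m^{-1}|\psi|^2,\qquad J(\psi)=2a-b.$$

Under a symmetric law $F$, the function $\psi$ has mean zero and covariance $(\int b\,dF)\,\mathrm{Id}$, and its derivative $D\psi$ has mean $(\int a\,dF)\,\mathrm{Id}$. The Fisher information per coordinate is

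$$I(F)=\sup_{\psi\in\Psi}\int J(\psi)\,dF. \tag{2.1}$$

We use the following standard facts (for $m=1$, see Huber, 1981, Theorem 4.2, and van der Vaart, 1998, Chapter 7). The information is finite exactly when $F$ has a density $f$ on $\mathbb R^m$ with $\sqrt f$ in the Sobolev space $H^1$. In that case $I(F)=m^{-1}\int|\psi_F|^2dF$, where $\psi_F=-\nabla f/f$, and the location family is locally asymptotically normal with information matrix $I(F)\,\mathrm{Id}$.

Throughout Sections 2 and 3 we assume:

- (C.1) $\mathcal F$ is a convex, weakly compact set of symmetric laws on $\bar{\mathbb R}^m$;
- (C.2) $I_0=\inf_{\mathcal F}I(F)$ satisfies $0<I_0<\infty$.

Since (2.1) is lower semicontinuous, the infimum is attained at some $F_0$, with density $f_0$ and score $\psi_0$.

An *error process* is a sequence $e_1,\dots,e_n$, adapted to some filtration $(\mathcal A_t)$, for which the conditional law $F_t$ of $e_t$ given $\mathcal A_{t-1}$ is symmetric. The process may depend on $n$ and $\theta$. Consider three models $\mathcal P_0\subset\mathcal P_1\subset\mathcal P_2$:

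- in $\mathcal P_0$, the errors are i.i.d. with law in $\mathcal F$;
- in $\mathcal P_1$, every $F_t$ lies in $\mathcal F$ almost surely;
- in $\mathcal P_2$, condition (1.2) holds almost surely.

Put $\ell_c(z)=\min\{|z|^2,c\}$. The maximum asymptotic variance of a sequence $T=(T_n)$ of possibly randomized estimators is

$$V(T,\mathcal P)=\lim_{c\to\infty}\limsup_{n\to\infty}\ \sup_{\theta,\,\mathcal P}\ m^{-1}E\,\ell_c\big(\sqrt n(T_n-\theta)\big).$$

**EXAMPLE 2.1.** Before each observation, an opponent who knows $\theta$ and the past either lets the error be drawn from $H$ or substitutes any symmetric law. At most $\varepsilon n$ substitutions are allowed. This process belongs to $\mathcal P_2$ for the class (1.1).

**EXAMPLE 2.2.** In a randomized trial let $Y_t=\theta z_t+u_t$, where $z_t=\pm1$ is a fair coin independent of $u_t$ and the past. Suppose that the conditional laws of the $u_t$ average to $(1-\varepsilon)H+\varepsilon G$, with $H$ symmetric and $G$ *arbitrary*. Then $z_tY_t=\theta+z_tu_t$ follows the model $\mathcal P_2$ for (1.1). Here the design supplies the symmetry.

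**THEOREM 1.** *Assume (C.1) and (C.2).*

(A) *There are randomized estimators $T_n$ such that $\sqrt n(T_n-\theta)$ converges in law to $N(0,I_0^{-1}\mathrm{Id})$, uniformly in $\theta$ and over $\mathcal P_2$.*

(B) *These estimators are asymptotically minimax in each of $\mathcal P_0,\mathcal P_1,\mathcal P_2$, for every bounded loss $\ell(\sqrt n(T_n-\theta))\ge0$ with $\ell$ even and having convex sublevel sets.*

(C) *For $i=0,1,2$ we have $\min_TV(T,\mathcal P_i)=1/I_0$, and the minimum is attained without randomization.*

In the proofs, $o_P$ and $O_P$ refer to arbitrary sequences of parameters and error processes, so that the conclusions are uniform. If $k$ is a bounded function and the $v_t$ are bounded and predictable, orthogonality of martingale differences gives

$$n^{-1}\sum_t v_t\Big(k(e_t)-\int k\,dF_t\Big)=O_P(n^{-1/2}). \tag{2.2}$$

Let the preliminary estimator $\tilde\theta$ minimize $\sum(1+|X_t-\vartheta|^2)^{1/2}$ over $\vartheta$, the sum being over the finite observations. If there are none, put $\tilde\theta=0$.

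**LEMMA 2.** (i) *For each $\iota<I_0$ there is a $\psi\in\Psi$ with $\min_{\mathcal F}\int J(\psi)\,dF>\iota$.*

(ii) *In $\mathcal P_2$, $\tilde\theta-\theta=O_P(n^{-1/2})$.*

**PROOF.** The integral in (2.1) is concave in $\psi$, and is continuous and affine in $F$ on a compact convex set. The minimax theorem (Fan, 1953) gives $\sup_\psi\min_F=\min_F\sup_\psi=I_0$, which is (i).

Take $\iota>0$ in (i). Since $J(\psi)$ is bounded and has compact support, some ball $\{|x|\le R\}$ has mass at least $2c>0$ under every $F\in\mathcal F$. By (2.2), with probability tending to one it contains at least $cn$ errors. The convex function minimized by $\tilde\theta$ then has Hessian at least $cn(1+(R+1)^2)^{-3/2}\mathrm{Id}$ on $|\vartheta-\theta|\le1$. Its gradient at $\theta$ is a sum of bounded martingale differences, and so is $O_P(\sqrt n)$. This gives (ii). $\square$

We now define the estimator. Fix $0<\iota<I_0$, a function $\psi$ as in Lemma 2, and $0<\delta<\iota/2$. For a trial value $\vartheta$, put $a_t=a(X_t-\vartheta)$ and $b_t=b(X_t-\vartheta)$. The time left on the clock is

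$$s_t=\iota-n^{-1}\sum_{j\le t}(2a_j-b_j),\qquad 0\le t\le n.$$

Let $N$ be the first $t$ with $s_t\le\delta$, or $n$ if there is none. Starting from $x_0=1$, define

$$w_t=x_{t-1}/s_{t-1},\qquad x_t=x_{t-1}-w_ta_t/n,\qquad 1\le t\le N. \tag{2.3}$$

The weights are switched off gradually as the clock runs out. Let

$$\kappa_t=\min\Big\{1,\ \big(\delta^{-1}\min_{j<t}s_j-1\big)_+\Big\},$$

which vanishes for $t>N$. Put $v_t=\kappa_tw_t$ for $t\le N$, and $v_t=0$ otherwise. Finally, with everything evaluated at $\vartheta=\tilde\theta$, set

$$T_n=\tilde\theta+\frac1n\sum_t v_t\,\psi(X_t-\tilde\theta)+\frac{\sigma Z}{\sqrt n},\qquad \sigma^2=\Big(\frac1\iota-\frac1n\sum_t v_t^2b_t\Big)_+, \tag{2.4}$$

where $Z$ is an independent standard normal vector. For fixed $\vartheta$, the weight $v_t(\vartheta)$ depends only on $X_1,\dots,X_{t-1}$.

**LEMMA 3.** *There is a constant $C=C(\psi,\iota,\delta)$ such that, for all large $n$, all data and all $\vartheta,\vartheta'$:*

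(i) $0\le v_t\le C$ *and* $|v_t(\vartheta)-v_t(\vartheta')|\le C|\vartheta-\vartheta'|$;

(ii) $n^{-1}\sum v_t^2b_t\le 1/\iota+C/n$;

(iii) *if $s_n\le\delta$, then* $|1-n^{-1}\sum v_ta_t|\le2(\delta/\iota)^{1/2}$.

**PROOF.** For large $n$ we have $s_t\ge\delta/2$ whenever $t\le N$. From (2.3),

$$x_t=w_t(s_{t-1}-a_t/n)=w_t\big(s_t+(a_t-b_t)/n\big). \tag{2.5}$$

Consequently, for every $t\le n$,

$$v_t=\frac{\kappa_t}{\iota}\prod_{1\le j<t}\Big(1+\frac{a_j-b_j}{n\max\{s_j,\delta\}}\Big).$$

The quantities $a_j,b_j,s_j,\kappa_t$ are uniformly bounded and uniformly Lipschitz in $\vartheta$. Hence the logarithm of each factor in the product, and its Lipschitz constant, are $O(1/n)$. This proves (i).

Square (2.5) and divide by $s_t$. Since $s_t+2(a_t-b_t)/n=s_{t-1}-b_t/n$, we obtain

$$\frac{x_t^2}{s_t}+\frac{w_t^2b_t}{n}=\frac{x_{t-1}^2}{s_{t-1}}+\frac{w_t^2(a_t-b_t)^2}{n^2s_t}.$$

The product above also bounds $w_t$ for $t\le N$, so summation gives

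$$\frac{x_k^2}{s_k}+\frac1n\sum_{t\le k}w_t^2b_t\le\frac1\iota+\frac Cn,\qquad k\le N. \tag{2.6}$$

This implies (ii).

For (iii), let $N(y)\le N$ be the first $t$ with $s_t\le y$, where $\delta\le y\le2\delta$. Then $\kappa_t=\delta^{-1}\int_\delta^{2\delta}1\{t\le N(y)\}\,dy$, and so

$$1-n^{-1}\sum_t v_ta_t=\delta^{-1}\int_\delta^{2\delta}x_{N(y)}\,dy.$$

By (2.6), $x_{N(y)}^2\le2\delta(1/\iota+C/n)\le4\delta/\iota$. $\square$

**PROOF OF THEOREM 1.** The estimator is translation equivariant unless all observations are infinite, an event of vanishing probability. We may thus take $\theta=0$. Below, $v_t,a_t,b_t,s_t$ and $\sigma$ without an argument are evaluated at $\vartheta=0$.

We first remove the dependence of the weights on $\tilde\theta$. The random function

$$u\mapsto n^{-1/2}\sum_t\big(v_t(u/\sqrt n)-v_t\big)\psi(e_t)$$

is, for fixed $u$, a martingale sum with second moment $O(1/n)$. By Lemma 3(i) it has a Lipschitz constant which is nonrandom and independent of $n$. Hence it tends to zero in probability, uniformly on bounded sets, and we may substitute $u=\sqrt n\,\tilde\theta$. Likewise $\sigma(\tilde\theta)=\sigma+o_P(1)$.

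Expand $\psi(e_t-\tilde\theta)$ to first order and apply (2.2) to $D\psi-a\,\mathrm{Id}$. This yields

$$\sqrt n\,T_n=M_n+\sigma Z+\Big(1-n^{-1}\sum_tv_ta_t\Big)\sqrt n\,\tilde\theta+o_P(1), \tag{2.7}$$

where $M_n=n^{-1/2}\sum v_t\psi(e_t)$. By (2.2), $s_n=\iota-\int J(\psi)\,d\bar F+o_P(1)$. Since $\bar F\in\mathcal F$, we have $s_n\le\delta$ with probability tending to one, and then Lemma 3(iii) bounds the third term of (2.7).

Next let $\Lambda_n=n^{-1}\sum v_t^2\int b\,dF_t$, which is bounded. By (2.2) and Lemma 3(ii), $\sigma^2=1/\iota-\Lambda_n+o_P(1)$. For $u\in\mathbb R^m$,

$$\phi_t:=E\big[e^{iu\cdot v_t\psi(e_t)/\sqrt n}\,\big|\,\mathcal A_{t-1}\big]=\exp\Big\{-\frac{|u|^2v_t^2}{2n}\int b\,dF_t+O(n^{-3/2})\Big\}.$$

Successive conditioning shows that $e^{iu\cdot M_n}/\prod\phi_t$ has mean one. Therefore $E\exp\{iu\cdot M_n+|u|^2\Lambda_n/2\}\to1$, and

$$Ee^{iu\cdot(M_n+\sigma Z)}=E\exp\{iu\cdot M_n-|u|^2\sigma^2/2\}\to e^{-|u|^2/(2\iota)}.$$

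Thus the largest bounded Lipschitz distance between the law of $\sqrt n\,T_n$ and $N(0,\iota^{-1}\mathrm{Id})$ has upper limit at most

$$\limsup_n\ \sup_{\mathcal P_2}E\min\{2,\ 2(\delta/\iota)^{1/2}\sqrt n|\tilde\theta|\}.$$

This tends to zero with $\delta$, by Lemma 2(ii). Choose $\iota_k\uparrow I_0$, corresponding functions $\psi$, and $\delta_k\downarrow0$. Letting $k$ increase sufficiently slowly with $n$ proves (A).

The local asymptotic minimax theorem (van der Vaart, 1998, Theorem 8.11) states that, with i.i.d. errors from $F_0$, the limiting maximum risk of any estimator is at least $\int\ell\,dN(0,I_0^{-1}\mathrm{Id})$. The losses in (B) are almost everywhere continuous, so (A) shows that this bound is attained. This proves (B) and the value in (C).

If $\sigma Z$ is omitted from (2.4), then (2.7) holds without that term, and $m^{-1}E|M_n|^2\le1/\iota+C/n$ by Lemma 3(ii). The same diagonal argument completes the proof of (C). $\square$

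For fixed $(\psi,\iota,\delta)$ the estimator is explicit. We give no rate at which these should change with $n$.

**REMARK 2.1.** For the class (1.1), none of the minimax values in this paper changes if mass at $\infty$ is forbidden. The upper bounds are inherited. The lower bounds use only $\theta=O(n^{-1/2})$. In them, replace each infinite error by an independent $N(0,n^2\mathrm{Id})$ vector, which keeps the conditional laws in (1.1). The statistician can simulate the new data from the old, to within $O(|\theta|)$ in total variation, by making the same replacement of each infinite *observation*.

## 3. Theory for order-free estimators.

A randomized estimator is order-free if its conditional law given the data is invariant under permutations. For $i=1,2$, let $V_i$ be the infimum of $V(T,\mathcal P_i)$ over order-free sequences. A diagonal argument shows that it is attained, and clearly

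$$1/I_0\le V_1\le V_2.$$

Our upper bounds use the one-step M-estimator

$$\tilde\theta+\sum_t\psi(X_t-\tilde\theta)\Big/\sum_ta(X_t-\tilde\theta), \tag{3.1}$$

taken to be $\tilde\theta$ if the denominator vanishes. Here $\psi$ need not have compact support, provided that it and its first two derivatives are bounded. If $\inf_{\mathcal F}\int a\,dF>0$, then Taylor expansion and (2.2) show that in $\mathcal P_2$ its error, multiplied by $\sqrt n$, is

$$S_n/A_n+o_P(1),\qquad S_n=n^{-1/2}\sum\psi(e_t),\quad A_n=n^{-1}\sum a(e_t). \tag{3.2}$$

For lower bounds we shuffle a dependent sample. This turns its law into a sum of i.i.d. laws, each multiplied by a weight. We require a local minimax bound which allows for such a weight.

**LEMMA 4.** *Let $(e_t,L_t)$ be i.i.d., where the unobserved label $L_t$ takes finitely many values and $e_t$ has a symmetric law $F$ with $0<I(F)<\infty$. Let $\varphi(e,L)\in\mathbb R^d$ be centered and square integrable, and put $W_n=n^{-1/2}\sum\varphi(e_t,L_t)$. Let $\varphi^\perp$ be the residual of $\bar\varphi=E[\varphi\mid e]$ after linear regression on $\psi_F(e)$. Let $(Y,W)$ be centered normal with the covariance of $(\psi_F/I(F),\varphi)$.*

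*If $\omega:\mathbb R^d\to(0,1]$ is even, Lipschitz and bounded away from zero, then for any estimators $T_n$,*

$$\lim_{c\to\infty}\liminf_{K\to\infty}\liminf_{n\to\infty}\ \operatorname*{ave}_{|\theta|\le K/\sqrt n}E\big[\ell_c(\sqrt n(T_n-\theta))\,\omega(W_n)\big]\ \ge\ E\big[|Y|^2\omega(W)\big]-C_\omega\,E|Y|^2\,E|\varphi^\perp|^2.$$

*Here the average is uniform on the ball, and $C_\omega=\operatorname{Lip}(\omega)^2/\inf\omega$.*

**PROOF.** Write $I=I(F)$ and $\Gamma=E[\bar\varphi\,\psi_F^{\mathsf T}]$. We may represent $W=\Gamma Y+U+\xi$, where $Y,U,\xi$ are independent normal vectors, and $U$ and $\xi$ have the covariances of $\varphi^\perp$ and $\varphi-\bar\varphi$. Put $q(z)=E\omega(z+\xi)$.

Given the errors, the terms $\varphi-\bar\varphi$ are independent and centered. By the strong law, their average covariance converges and Lindeberg's condition holds almost surely. We may therefore replace $\omega(W_n)$ in the risk by $q(n^{-1/2}\sum\bar\varphi(X_t-\theta))$, with an error which is $o(1)$ uniformly in $\theta$.

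Fix $R$ and let $c=4R^2$. Suppose first that $\bar\varphi$ is a constant plus a smooth function of compact support, so that $E\,D\bar\varphi=\Gamma$. Put

$$Y_n=n^{-1/2}\sum\psi_F(X_t)/I,\qquad U_n=n^{-1/2}\sum\varphi^\perp(X_t).$$

Under $\theta=0$ we have $(Y_n,U_n)\to(Y,U)$ in law and, for fixed $u$,

$$n^{-1/2}\sum\bar\varphi(X_t-u/\sqrt n)=U_n+\Gamma(Y_n-u)+o_P(1).$$

The likelihood ratio of $\theta=u/\sqrt n$ to $\theta=0$ is $\exp\{\tfrac12I(|Y_n|^2-|Y_n-u|^2)+o_P(1)\}$. Restrict attention to the event $|Y_n|\le K-R$, on which the leading term of this ratio is bounded. By bounded convergence, the integral of the weighted risk over $|u|\le K$ is at least

$$E_0\Big[1\{|Y_n|\le K-R\}\,e^{I|Y_n|^2/2}\int_{|u|\le K}\ell_c(\sqrt nT_n-u)\,q\big(U_n+\Gamma(Y_n-u)\big)\,e^{-I|Y_n-u|^2/2}du\Big]-o(1).$$

Substitute $y=Y_n-u$ and keep only $|y|\le R$. The inner integral is at least $(2\pi/I)^{m/2}\rho(U_n)$, where

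$$\rho(x)=\inf_zE\big[\ell_c(Y-z)\,1_R\,q(x+\Gamma Y)\big],\qquad 1_R=1\{|Y|\le R\}.$$

The function $\rho$ is bounded and continuous, and $Y$ has density $(I/2\pi)^{m/2}e^{-I|y|^2/2}$. Hence the lower limit of the integrated risk is at least $E\rho(U)$ times the volume of the ball of radius $K-R$. Dividing by the volume of the ball of radius $K$ and letting $K\to\infty$ leaves $E\rho(U)$.

In the definition of $\rho$ we may take $|z|\le R$, and then the truncation at $c$ has no effect. Since $q$ is even, $E[Y1_Rq(\Gamma Y)]=0$, so that $|E[Y1_Rq(x+\Gamma Y)]|\le\operatorname{Lip}(\omega)|x|\,E|Y|$. Minimizing the quadratic in $z$ gives

$$E\rho(U)\ge E\big[|Y|^21_R\,\omega(W)\big]-C_\omega\,E|Y|^2\,E|\varphi^\perp|^2/P(|Y|\le R). \tag{3.3}$$

A general $\bar\varphi$ can be approximated in $L^2(F)$ by centered functions of the kind just treated. Replacing $\bar\varphi$ by such an approximation changes the weighted risk by at most $c\operatorname{Lip}(\omega)$ times the $L^2$ error. The right side of (3.3) is continuous under this approximation, so it is a lower bound in general. Now let $R\to\infty$. $\square$

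Call $F\in\mathcal F$ *regular* if $I(F)<\infty$ and $F\le CF_0$ for some constant $C$. For such $F$, put

$$A(F)=m^{-1}\int\psi_0\cdot\psi_F\,dF,\qquad B(F)=m^{-1}\int|\psi_0|^2dF.$$

The i.i.d. theory needs only $2A(F)-B(F)\ge I_0$. The next theorem shows that order-free estimators need separate inequalities for $A$ and $B$.

**THEOREM 5.** *If some regular $F_1\in\mathcal F$ has $A(F_1)<I_0$ or $B(F_1)>I_0$, then $V_1>1/I_0$.*

**PROOF.** Rescale so that $I_0=1$. For $i=0,1$, write $\psi_i,A_i,B_i$ for the quantities belonging to $F_i$; thus $A_0=B_0=1$. The function

$$\Delta(w)=2(1-A_1)|w|^2+m(B_1-1)$$

is positive on a nonempty open set. Choose an even Lipschitz function $\omega_1$, with values in a compact subinterval of $(0,1)$, such that $E[\omega_1(Z)\Delta(Z)]>0$ for standard normal $Z$. Put $\omega_0=1-\omega_1$.

Fix a small $\eta>0$. Draw $n_0$ from the binomial law with parameters $n$ and $1-\eta$. Draw the first $n_0$ errors from $F_0$, and compute $W_n=n^{-1/2}\sum_{t\le n_0}\psi_0(e_t)$. With probability $\omega_i(W_n)$, draw all the remaining errors from $F_i$. This process belongs to $\mathcal P_1$.

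A random permutation of the sample does not change the risk of an order-free estimator. That risk is therefore

$$\sum_{i=0,1}E^{(i)}\big[\ell_c(\sqrt n(T_n-\theta))\,\omega_i(W_n)\big].$$

Under $E^{(i)}$ the pairs $(e_t,L_t)$ are i.i.d., the label $L_t$ is Bernoulli$(\eta)$, and $e_t$ has law $F_0$ or $F_i$ according as $L_t=0$ or $1$. The statistic $W_n$ is formed from $\varphi=(1-L)\psi_0(e)$. We apply Lemma 4 to each term, with $F=(1-\eta)F_0+\eta F_i$.

Let $p=P(L=1\mid e)$, which is uniformly $O(\eta)$ by regularity. We have

$$p\,dF=\eta\,dF_i,\qquad(1-p)\,dF=(1-\eta)\,dF_0,\qquad \psi_F=(1-p)\psi_0+p\psi_i.$$

Since $\bar\varphi=(1-p)\psi_0$, it follows that $E|\varphi^\perp|^2\le\int p^2|\psi_i|^2dF=O(\eta^2)$. From the identity

$$|\psi_F|^2=(1-p)|\psi_0|^2+p|\psi_i|^2-p(1-p)|\psi_i-\psi_0|^2$$

we get $I(F)=1+\eta(2A_i-B_i-1)+O(\eta^2)$. Also $p\,dF_0=(\eta+O(\eta^2))\,dF_i$, so that

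$$m^{-1}\int\psi_0\cdot\psi_F\,dF_0=1+\eta(A_i-B_i)+O(\eta^2).$$

For both values of $i$, $W$ has law $N(0,(1-\eta)\mathrm{Id})$. The regression coefficient of $Y$ on $W$ is the last display divided by $I(F)$, namely

$$\beta_i=1+\eta(1-A_i)+O(\eta^2).$$

The residual variance per coordinate is $1/I(F)-(1-\eta)\beta_i^2=\eta B_i+O(\eta^2)$. Adding the two bounds from Lemma 4 gives

$$mV_1\ge\sum_iE\big[\omega_i(W)(\beta_i^2|W|^2+m\eta B_i)\big]-O(\eta^2)=m+\eta\,E[\omega_1(Z)\Delta(Z)]+O(\eta^2).$$

This exceeds $m$ when $\eta$ is small. $\square$

We turn to the class (1.1), with $G$ ranging over the symmetric laws on $\bar{\mathbb R}^m$. Assume:

- (H) $H$ has a symmetric density $h$, positive and continuous on $\mathbb R^m$, and $I(H)<\infty$.

Then (C.1) holds. So does (C.2), since $I_0\le I(H)$ and the integrable function $f_0\ge(1-\varepsilon)h$ is not constant. Write $f_0=(1-\varepsilon)h+\varepsilon g_0$.

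**THEOREM 6.** *For the class (1.1), under (H), the following are equivalent:*

(i) $V_1=1/I_0$;

(ii) $V_2=1/I_0$;

(iii) *$m=1$ and $f_0$ is strongly unimodal.*

**PROOF.** Clearly (ii) implies (i). The radial function $f_0$ is continuous away from the origin, and everywhere if $m=1$. Let $O$ be the open set $\{g_0>0\}$, with the origin removed when $m\ge2$.

*Suppose that (i) holds.* By Theorem 5, $B(F)\le I_0\le A(F)$ for every regular $F$. If $g$ is a smooth symmetric probability density of compact support, then $(1-\varepsilon)h+\varepsilon g$ is regular. Hence

$$\int|\psi_0|^2g\le\int|\psi_0|^2g_0,\qquad \int\psi_0\cdot\nabla g\le\int\psi_0\cdot\nabla g_0. \tag{3.4}$$

Let $k=\operatorname{ess\,sup}|\psi_0|>0$. The first inequality gives $k^2\le\int|\psi_0|^2g_0<\infty$. Since $\int g_0\le1$, the set $O$ is nonempty and $|\psi_0|=k$ almost everywhere on it.

Let $\chi$ be smooth and symmetric, with compact support in $O$ and integral zero. Adding a small multiple of $\chi$, of either sign, to $f_0$ gives a regular member of the class. The inequality for $A$ then forces $\int\psi_0\cdot\nabla\chi=0$. Thus the distribution $\operatorname{div}\psi_0$, being symmetric, equals a constant $\mu$ on $O$.

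If $m\ge2$, write $\psi_0(x)=\xi(|x|)x/|x|$. On an interval of radii we have $(r^{m-1}\xi)'=\mu r^{m-1}$. There $\xi$ is continuous, and so is identically $k$ or identically $-k$. But then $\pm(m-1)k/r=\mu$ on an interval, which is impossible.

Hence $m=1$, and the same reasoning shows that $\psi_0$ is constant on each component of $O$. The function $g_0$ vanishes at the ends of each component, and $g_0'=0$ almost everywhere off $O$. Therefore

$$\int\psi_0g_0'=0. \tag{3.5}$$

The second inequality in (3.4) now says that the even distribution $\psi_0'$ is nonnegative. This is (iii).

*Suppose that (iii) holds.* Then $\psi_0$ is odd, finite, nondecreasing and not identically zero. The derivative of $I$ at $f_0$ in a smooth, even, compactly supported direction $\chi$ is $\int\chi\,(2\,d\psi_0-\psi_0^2\,dx)$. Mass can be moved from $O$ to any other place, including $\infty$, and it can be added anywhere if $\int g_0<1$. So, as in Theorem 3 of Collins and Wiens (1985), there is a $\lambda\ge0$ such that

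$$2\psi_0'-\psi_0^2\ge-\lambda$$

as measures, with equality on $O$, and $\lambda=0$ if $\int g_0<1$.

If $\psi_0(x_0)>\sqrt\lambda$, then $\psi_0'\ge c\psi_0^2$ on $(x_0,\infty)$ for some $c>0$, and $\psi_0$ becomes infinite at a finite point. Hence $\psi_0^2\le\lambda$, which implies $\lambda>0$ and $\int g_0=1$. On $O$ we have $0\le2\psi_0'=\psi_0^2-\lambda\le0$. Thus $\psi_0$ is locally constant there, with $\psi_0^2=\lambda$, and (3.5) holds. It follows that

$$I_0=(1-\varepsilon)\int\psi_0^2h+\varepsilon\lambda,\qquad I_0=-\int\psi_0f_0'=-(1-\varepsilon)\int\psi_0h'.$$

Let $\psi$ be the convolution of $\psi_0$ with a smooth even probability density of small support. Then $\psi'\ge0$ and $\psi^2\le\lambda$, so every $F\in\mathcal F_\varepsilon$ satisfies

$$\int\psi'dF\ge A_*:=-(1-\varepsilon)\int\psi h',\qquad \int\psi^2dF\le B_*:=(1-\varepsilon)\int\psi^2h+\varepsilon\lambda.$$

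Both $A_*$ and $B_*$ tend to $I_0$ as the support shrinks. In (3.2) we have $A_n\ge A_*-o_P(1)$ and $ES_n^2=E\int\psi^2d\bar F\le B_*$. Hence $V_2\le B_*/A_*^2$, and (ii) follows. $\square$

We next determine how much can be lost by ignoring the order. With $(z)_k=z(z+1)\cdots(z+k-1)$, define

$$M(y)=\sum_{k\ge0}\frac{y^k}{(m/2)_k},\qquad C_m=\max_{y>0}\frac{8y}{m\,M(y)}.$$

Then $C_1\doteq1.71$ and $C_2=4/e$.

**THEOREM 7.** *For every class satisfying (C.1) and (C.2), $V_2\le C_m/I_0$. The supremum of $I_0V_1$ over such classes, and hence that of $I_0V_2$, equals $C_m$.*

**PROOF.** The upper bound combines an exponential inequality for conditionally symmetric variables (de la Peña, 1999) with the method of mixtures (Robbins and Siegmund, 1970). The lower bound uses a square root stopping boundary, as in Shepp (1969).

*Upper bound.* Take $0<\iota<I_0$ and $\psi$ as in Lemma 2, and use the estimator (3.1). Put $B_n=n^{-1}\sum b(e_t)$. With probability tending to one, $2A_n\ge\iota+B_n$.

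Given the past and $|e_t|$, the vector $\psi(e_t)$ is uniform on a sphere. Its moment generating function at $u$ is

$$\sum_k\frac{(|u|^2|\psi(e_t)|^2/4)^k}{k!\,(m/2)_k}\le e^{|u|^2b(e_t)/2}.$$

Therefore $E\exp\{u\cdot S_n-|u|^2B_n/2\}\le1$. Average this over a symmetric $u$ for which $\iota|u|^2/2$ is standard exponential. Integrating term by term gives

$$E\Big[\frac{\iota}{\iota+B_n}\,M\Big(\frac{|S_n|^2}{2(\iota+B_n)}\Big)\Big]\le1. \tag{3.6}$$

By the definition of $C_m$, it follows that $m^{-1}E[4|S_n|^2/(\iota+B_n)^2]\le C_m/\iota$. So (3.2) gives $V_2\le C_m/\iota$. Let $\iota\uparrow I_0$.

*A stopping problem.* Let $\mathsf W$ be standard Brownian motion in $\mathbb R^m$, and let $y_t=|\mathsf W(t)|^2/(2(1+t))$. The calculation leading to (3.6) shows that $M(y_t)/(1+t)$ is a mixture of exponential martingales. Let $y^*$ attain the maximum defining $C_m$, and let $\tau^*$ be the first time at which $y_t=y^*$. This time is finite by the law of the iterated logarithm, and the martingale is bounded until then. Optional stopping gives

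$$E\,\frac{4|\mathsf W(\tau^*)|^2}{m(1+\tau^*)^2}=C_m. \tag{3.7}$$

*A class which reproduces this problem.* Fix an integer $k$, a mesh $\gamma>0$, and numbers $0<\tau_-<1<\tau_+$ with $k\gamma<\tau_+$. Let $p_\delta$ be the $N(0,\delta^{-4}\mathrm{Id})$ density. For small $\delta$ and $\tau\in[\tau_-,\tau_+]$, let $F^\tau$ have density

$$p_\delta(x)\,\big[\tau+\tfrac12\delta(1+\tau)\cos|x|\big]/(2\tau_+),$$

with its remaining mass at $\infty$. These laws are affine in $\tau$, and they form a class satisfying (C.1) and (C.2). Put $\chi(x)=(x/|x|)\sin|x|$ and $\nu=1/(4m\tau_+)$. As $\delta\to0$, uniformly in $\tau$,

$$m^{-1}\int|\chi|^2dF^\tau\to\nu\tau,\qquad \int\Big|\delta^{-1}\psi_{F^\tau}-\frac{1+\tau}{2\tau}\chi\Big|^2dF^\tau\to0. \tag{3.8}$$

The first limit holds because $\sin^2|x|$ averages to $1/2$. The second holds because the score of $p_\delta$ has $L^2$ norm $O(\delta^2)$. Thus $\delta^{-2}I(F^\tau)\to\nu(1+\tau)^2/(4\tau)$, and $\delta^{-2}I_0\to\nu$.

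Put $\eta=\gamma/\tau_+$. Divide the sample into $k+1$ consecutive blocks whose sizes are multinomial with probabilities $\eta,\dots,\eta,1-k\eta$. Let $W_n^j$ be $(n\nu)^{-1/2}$ times the sum of $\chi(e_t)$ over the first $j$ blocks. Begin by drawing errors from $F^{\tau_+}$. After block $j$, switch permanently to $F^{\tau_-}$ with probability $r_j(W_n^j)$. Here $r_k=1$, and for $j<k$ the function $r_j$ is even and Lipschitz, with values in a compact subinterval of $(0,1)$. This process belongs to $\mathcal P_1$.

Shuffle as in the proof of Theorem 5. Switching after block $i$ contributes a term of the form in Lemma 4, with $L$ the block number and

$$\omega_i=r_i\prod_{j<i}(1-r_j),\qquad \varphi=\big(\nu^{-1/2}1\{L\le j\}\chi(e)\big)_{j\le i},\qquad F=F^{\tau_i},$$

where $\tau_i=i\gamma+(1-i\eta)\tau_-$. For $j\le i$, uniformly in finite $x$, we have $P(L\le j\mid e=x)=j\gamma/\tau_i+O(\delta)$. Together with (3.8), this shows that $E|\varphi^\perp|^2\to0$. By (3.8) again, the covariance of $(\sqrt{I_0}\,Y,W)$ tends to that of

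$$\big(2\mathsf W(\tau_i)/(1+\tau_i),\ \mathsf W(\gamma),\dots,\mathsf W(i\gamma)\big).$$

Sum the bounds of Lemma 4 over $i$, let $\delta\to0$, and then let $\tau_-\to0$. We find that

$$\sup_{\mathcal F}I_0V_1\ge E\,\frac{4|\mathsf W(\tau)|^2}{m(1+\tau)^2},$$

where $\tau$ is now the rule which stops at $j\gamma$ with conditional probability $r_j(\mathsf W(j\gamma))$. For $j<k$, let $r_j(w)$ tend to the indicator of $|w|^2\ge2y^*(1+j\gamma)$. Then let $\gamma\to0$ and $k\gamma\to\infty$. Brownian motion crosses this boundary immediately after reaching it, so $\tau\to\tau^*$ almost surely. Fatou's lemma and (3.7) complete the proof. $\square$

The extremal classes in Theorem 7 are not of the form (1.1). When (iii) of Theorem 6 fails, we obtain $1<I_0V_1\le I_0V_2\le C_m$, but we do not compute $V_1$ or $V_2$.

## 4. Examples.

In each example $\mathcal F=\mathcal F_\varepsilon$, with $0<\varepsilon<1$ arbitrary.

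**EXAMPLE 4.1.** Let $m=1$ and let $h$ be normal or logistic. Huber's $\psi_0$ is the score of $h$ clipped at a constant, so $f_0$ is strongly unimodal. By the proof of Theorem 6, smoothed one-step versions of his estimator attain the minimax variance even against the opponent of Example 2.1.

**EXAMPLE 4.2.** Let $m=1$ and let $h$ be a Cauchy or other Student density. A strongly unimodal density has exponentially decreasing tails, whereas $f_0\ge(1-\varepsilon)h$. Hence no order-free estimator has minimax variance in $\mathcal P_1$ or $\mathcal P_2$.

The solution of Collins and Wiens (1985, Example 3.2) shows why. On the positive half-line, $g_0$ lives on a bounded interval where $\psi_0$ is a decreasing hyperbolic tangent and $J(\psi_0)$ is constant. Moving contamination toward the inner end of that interval raises $B$ and leaves $2A-B$ unchanged. With $I_0$ scaled to one, the function in the proof of Theorem 5 is

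$$\Delta(w)=(B_1-1)(1-w^2).$$

Its normal mean is zero, so a switch made blindly has no first order effect. A switch made only when the accumulated score is small increases the risk.

**EXAMPLE 4.3.** Let $m\ge2$ and let $h$ be the standard normal density, or a multivariate Student density. These are the spherical location models of Huber (1977) and of Collins and Wiens (1985, Example 3.5), with scatter known. In neither is an order-free estimator minimax in $\mathcal P_1$ or $\mathcal P_2$. The i.i.d. minimax variance is nevertheless attained, by (2.4).

## 5. Theory without spherical symmetry.

Collins and Wiens point out that spherical symmetry is a severe restriction. We now require only that laws be *even*, that is, invariant under $x\mapsto-x$. Let $H$ have an even density $h$ with $\sqrt h\in H^1$. Let $\mathcal G$ be the class (1.1) with $G$ any even law on $\bar{\mathbb R}^m$, and define $\mathcal P_0$ and $\mathcal P_1$ from $\mathcal G$. We make no claim about $\mathcal P_2$ in this setting.

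When $\sqrt f\in H^1$, the information matrix is $\mathbf I(f)=4\int\nabla\sqrt f\,(\nabla\sqrt f)^{\mathsf T}$. Let $v$ be the supremum of $m^{-1}\operatorname{tr}\mathbf I(f)^{-1}$ over such members of $\mathcal G$. In place of the scalar clock we use Blackwell's (1956) strategy for games with vector payoffs.

**THEOREM 8.** *For the class $\mathcal G$, $\ \inf_TV(T,\mathcal P_1)=\inf_TV(T,\mathcal P_0)=v$.*

**PROOF.** The local asymptotic minimax theorem gives $V(T,\mathcal P_0)\ge v$. For the upper bound we may assume that $v<\infty$. Fix $\delta>0$ and consider the closed convex set

$$S=\{(A,B)\in\mathbb R^{m\times m}\times\mathbb R:\ \|A-\mathrm{Id}\|\le\delta,\ B\le mv+\delta\}.$$

We claim that for each $F\in\mathcal G$ there is an odd, smooth, compactly supported $\psi$ for which $\int(D\psi,|\psi|^2)\,dF$ is interior to $S$.

Let a superscript $\gamma$ denote convolution with a smooth even probability density supported in $|x|\le\gamma$. Write $f^\gamma$ for the density of $F^\gamma$, and put $r=(1-\varepsilon)h$. As $\gamma\to0$ we have $\sqrt{r^\gamma}\to\sqrt r$ in $L^2$. Convolution does not increase information, so the convergence holds in $H^1$. The function

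$$\big(\sqrt{f^\gamma}+|\sqrt{r^\gamma}-\sqrt r|\big)^2$$

is at least $r$ and has mass at most $1+o(1)$. Mixing it with a vanishing proportion of $r$ gives the density of a member of $\mathcal G$. By convexity of $\mathbf I$, the information matrix of this member is at most $(1+o(1))\mathbf I(f^\gamma)+o(1)\mathrm{Id}$. Hence $\operatorname{tr}\mathbf I(f^\gamma)^{-1}\le mv+o(1)$.

Fix a small $\gamma$, and approximate $\mathbf I(f^\gamma)^{-1}\psi_{F^\gamma}$ in $L^2(F^\gamma)$ by an odd, smooth, compactly supported $\chi$. Then $\psi=\chi^\gamma$ satisfies $\int D\psi\,dF=\int\chi\,\psi_{F^\gamma}^{\mathsf T}dF^\gamma$ and $\int|\psi|^2dF\le\int|\chi|^2dF^\gamma$. This proves the claim. By compactness of $\mathcal G$, finitely many functions $\psi_1,\dots,\psi_d$ suffice for all $F$.

Fix $0<\beta<1$ and compute $\tilde\theta$ from the first $\lfloor\beta n\rfloor$ observations. The proof of Lemma 2(ii) applies, because the conditional laws are even and dominate $(1-\varepsilon)H$. Number the remaining observations $t=1,\dots,n'$. Before observation $t$ we choose a probability vector $p_t$, and afterwards we record

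$$\pi_t=\sum_jp_{tj}\,(D\psi_j,|\psi_j|^2)(X_t-\tilde\theta).$$

The vector $p_1$ is arbitrary. For $t>1$, let $y$ be the average of the earlier records and let $z$ be its Euclidean projection on $S$. By the claim and the minimax theorem, we can choose $p_t$ so that

$$\Big\langle y-z,\ \sum_jp_{tj}\int(D\psi_j,|\psi_j|^2)\,dF-z\Big\rangle\le0\qquad\text{for all }F\in\mathcal G.$$

Let $d_t$ be the distance from $S$ of the average of the first $t$ records. Then $t^2d_t^2\le|(t-1)(y-z)+(\pi_t-z)|^2$. The records are bounded, and are Lipschitz in the residual, so

$$E[t^2d_t^2\mid\text{past}]\le(t-1)^2d_{t-1}^2+Ct|\tilde\theta-\theta|+C.$$

Summing, conditionally on $\tilde\theta$, gives $d_{n'}=o_P(1)$.

Put $\psi^{(t)}=\sum_jp_{tj}\psi_j$ and $T_n=\tilde\theta+n'^{-1}\sum_t\psi^{(t)}(X_t-\tilde\theta)$. If $(\bar A,\bar B)$ is the final average of the records, Taylor expansion gives

$$\sqrt n(T_n-\theta)=\frac{\sqrt n}{n'}\sum_t\psi^{(t)}(e_t)+(\mathrm{Id}-\bar A)\sqrt n(\tilde\theta-\theta)+o_P(1).$$

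The first term is a martingale sum. By convexity of the square, its second moment is at most $(n/n')(E\bar B+o(1))\le(mv+\delta)/(1-\beta)+o(1)$. In the second term, $\|\mathrm{Id}-\bar A\|\le\delta+o_P(1)$. Letting $\delta\to0$ and then $\beta\to0$, along a diagonal sequence, gives $V(T,\mathcal P_1)\le v$. $\square$
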